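# Cardinality Constrained Linear Programs with Few Rows: A Classification of Conflict Hypergraphs of Bounded Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear program with $m$ rows and overlapping cardinality constraints can be solved in time $N^{O(m)}$ by enumerating supports. Here $N$ is the input size, and upper bounds on variables count as rows. Under the Exponential Time Hypothesis, this article determines all hereditary classes of conflict hypergraphs of bounded rank for which the exponent can be reduced to $o(m)$. The answer depends on one kind of obstruction, called a ladder, and on the number of long ladders that can be used simultaneously, called the width. For width zero, the problem is fixed-parameter tractable in $m$, and there are branch-and-bound trees whose size depends on $m$ only. For finite width, the problem can be solved in time $f(m)\,N^{O(m^\gamma)}$ with $\gamma<1$, and it is fixed-parameter tractable if the VC-dimension is also bounded. For infinite width, it is W[1]-hard, and the hypothesis excludes time $f(m)\,N^{o(m)}$. For conflict graphs, infinite width is caused exactly by disjoint unions of cliques, of half graphs, or of crowns.

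## 1 Introduction

We study *cardinality constrained linear programs*

$$
\text{(CCLP)}\qquad \max\big\{c^\top x \;:\; Ax\le b,\ \ x\ge 0,\ \ \|x_C\|_0\le |C|-1 \text{ for all } C\in\mathcal C\big\}
$$

with rational data and $A\in\mathbb Q^{m\times n}$. The variables are indexed by $V=[n]:=\{1,\dots,n\}$. The members of $\mathcal C$ are nonempty and pairwise incomparable, and they are the *circuits* of the *conflict hypergraph* $\mathcal H=(V,\mathcal C)$. A set is *dependent* if it contains a circuit and *independent* otherwise. Maximal independent sets are *bases*. We write $N$ for the encoding length of an instance, including $\mathcal C$.

Fischer and Pfetsch [9] investigated how the structure of $\mathcal H$ can be exploited. They showed that (CCLP) is polynomially solvable if the bases can be listed in polynomial time. They also showed that it is $\mathcal{NP}$-hard for conflict graphs as simple as paths.

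The hardness proof uses many rows. In contrast, the knapsack instances in [9] have 10 000 variables and 50 rows, and most of them have no upper bounds on the variables. For such problems, the relevant question is how the running time depends on $m$. Enumerating small supports takes time $N^{O(m)}$. Our goal is to find out which conflict structures allow something better.

Throughout, upper bounds on variables count as rows. This is necessary: if the bounds $x\le 1$ were free, a matching and two equations would already encode Subset Sum.

### 1.1 Ladders

We fix $r\ge2$ and assume that $\mathcal H$ has *rank* at most $r$, i.e., $|C|\le r$ for all $C\in\mathcal C$. This covers arbitrary overlapping constraints $\|x_K\|_0\le\kappa$ with $\kappa<r$. Tuples of nodes may have repeated entries. In unions and statements about independence, a tuple stands for the set of its entries.

A class $\mathcal F$ of hypergraphs is *hereditary* if it is closed under isomorphism, under taking induced subhypergraphs, and under adding isolated nodes. The last condition permits variables that occur in no cardinality constraint. We denote by CCLP($\mathcal F$) the restriction of (CCLP) to $\mathcal H\in\mathcal F$.

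**Definition 1.1.** Let $L=(L(1),\dots,L(\ell))$, $\ell\ge r$, be a sequence of tuples in $V^r$, called *rungs*. A *diagonal* of $L$ is a tuple
$$\big(L(i_1)_1,\ L(i_2)_2,\ \dots,\ L(i_r)_r\big)\qquad\text{with } i_1<\dots<i_r .$$
The sequence is a *ladder* of length $\ell$ if all rungs are independent and all diagonals are dependent. Ladders $L_1,\dots,L_t$ are *compatible* if $L_1(i_1)\cup\dots\cup L_t(i_t)$ is independent for all $i_1,\dots,i_t$.

The *width* of $\mathcal F$ is the supremum of all $t\ge0$ such that, for every $\ell$, some member of $\mathcal F$ has $t$ compatible ladders of length $\ell$.

For example, a single constraint $\|x_K\|_0\le\kappa$ with $1\le\kappa<r\le|K|$ has a ladder with rungs $(v,\dots,v)$, $v\in K$. A graph without 4-cycles has no ladder of length four (for $r=2$). A class closed under disjoint unions has width $0$ or $\infty$.

The *VC-dimension* of $\mathcal H$ is the maximum, over $1\le j<r$, of the VC-dimension of the system of sets $\{x\in V^j: x\cup y \text{ is dependent}\}$, $y\in V^{r-j}$. For graphs, this is the usual VC-dimension of the neighborhoods.

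### 1.2 Literature Overview

Branching rules and cutting planes for conflict structures are developed in [9], and relaxations for general conflict graphs by Del Pia et al. [5]. Graphs without large induced matchings have polynomially many bases, see Balas and Yu [1]. The case of disjoint SOS1 constraints contains colorful linear programming, see Bárány and Onn [3] and Meunier and Sarrabezolles [15]. For this case, a lower bound of $N^{\Omega(m)}$ follows from the argument of Pătraşcu and Williams [17] for $d$-SUM.

Lokshtanov et al. [13] cover all independent $k$-sets of a degenerate or nowhere dense graph by $f(k)\,n^{O(1)}$ independent sets. Solving one LP for each of these sets shows that (CCLP) is fixed-parameter tractable on such graphs. Our results include classes for which no such cover exists, see Example 7.3.

For graphs, our ladders are a variant of the *semi-ladders* of Fabiański et al. [8], whose progressive exploration method is a precursor of the procedure in Section 3. Dreier et al. [6] show that Independent Set is fixed-parameter tractable if both half graphs and co-matchings are excluded. These works do not involve linear constraints.

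We use three further ideas from elsewhere. The exchange argument in Theorem 3.2 is modeled on the symmetry of indiscernible sequences in stable theories, see Shelah [18]. Lemma 4.5 combines the minimax theorem with $\varepsilon$-nets, in the manner of Moran and Yehudayoff [16]. Lemma 5.1 rests on the classical separation property of zeros of orthogonal polynomials, see Szegő [19].

### 1.3 Contribution of this Article

The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. Below, $f$ denotes a computable function. It may depend on $\mathcal F$, as may all implied constants.

**Theorem 1.2.** *Let $\mathcal F$ be a hereditary class of hypergraphs of rank at most $r$.*

*(i) If $\mathcal F$ has width zero, then CCLP($\mathcal F$) can be solved in time $f(m)\,N^{O(1)}$.*

*(ii) If $\mathcal F$ has finite width, then CCLP($\mathcal F$) can be solved in time $f(m)\,N^{O(m^\gamma)}$ for some $\gamma<1$. If, in addition, $\mathcal F$ has bounded VC-dimension, then time $f(m)\,N^{O(1)}$ suffices.*

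*(iii) If $\mathcal F$ has infinite width, then deciding feasibility for CCLP($\mathcal F$) is W[1]-hard with parameter $m$. Under ETH, it is not possible in time $f(m)\,N^{o(m)}$.*

**Corollary 1.3.** *Assume ETH, and let $\mathcal F$ be hereditary and of bounded rank. Then CCLP($\mathcal F$) can be solved in time $f(m)\,N^{o(m)}$ if and only if $\mathcal F$ has finite width. If $\mathcal F$ is closed under disjoint unions or has bounded VC-dimension, then the same condition characterizes fixed-parameter tractability in $m$.*

Section 2 collects the tools. Parts (i), (ii), and (iii) are proved in Sections 3, 4, and 5. In Section 6, we show without any complexity assumption that branch-and-bound trees of size $f(m)$, without cutting planes, exist exactly for width zero. Section 7 makes the obstructions explicit for conflict graphs and gives a faster algorithm for graph classes of width zero.

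## 2 Small Supports

**Notation 2.1.** Let $k:=m+1$. For $X\subseteq V$, define
$$\operatorname{val}(X):=\sup\{c^\top x: Ax\le b,\ x\ge0,\ \operatorname{supp}(x)\subseteq X\}\in\mathbb R\cup\{\pm\infty\}.$$
The optimal value OPT of (CCLP) is the maximum of $\operatorname{val}(I)$ over all independent sets $I$. A *partial transversal* of sets $S_1,\dots,S_k$ is obtained by choosing at most one element from each of them.

The following lemma contains all the geometry that our algorithms need.

**Lemma 2.2.**

*(i) For every $X\subseteq V$, one can compute in polynomial time a set $S(X)\subseteq X$ with $|S(X)|\le k$ and $\operatorname{val}(S(X))=\operatorname{val}(X)$.*

*(ii) Any sets $S_1,\dots,S_k\subseteq V$ have a partial transversal $U$ with $\operatorname{val}(U)\ge\min_i\operatorname{val}(S_i)$.*

*Proof.* For $z\in\mathbb R$, we have $\operatorname{val}(X)\ge z$ if and only if $(b,z)\in\mathbb R^k$ lies in the cone generated by
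$$\{(A_v,c_v): v\in X\}\cup\{(e_1,0),\dots,(e_m,0),(0,-1)\},$$
where $A_v$ is the column of $v$. By Carathéodory's theorem, $k$ generators suffice.

The colorful version of Bárány [2] states that a vector lying in each of $k$ finitely generated cones in $\mathbb R^k$ lies in a cone spanned by one generator from each of them. This gives the existence statements in (i) and (ii) for finite values. For the value $+\infty$, one of the finitely many candidate sets works for arbitrarily large $z$. For $-\infty$, take the empty set.

Finally, $S(X)$ is found by deleting elements of $X$ as long as the value is preserved. □

In particular, OPT is attained by an independent set of size at most $k$.

We also use the following standard results.

- **Ramsey's theorem** [10]. For all $q$ and $s$ there is a computable $R$ such that every $q$-coloring of the $r$-subsets of $[R]$ is constant on the $r$-subsets of some $s$-set. The product version gives the same conclusion for colorings of $t$-tuples of $r$-subsets, with one $s$-set for each component.
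- **Erdős's theorem** [7]. For all $D$, $s$, and $\alpha>0$ and all sufficiently large $\ell$, every subset of $[\ell]^D$ of size at least $\alpha\ell^D$ contains a product of $D$ sets of size $s$.
- **The Sauer–Shelah lemma** [14]. A set system of VC-dimension at most $\delta$ has at most $(z+1)^\delta$ traces on any $z$ points.
- **The $\varepsilon$-net theorem** [11, 14]. Consider a finite set system of VC-dimension at most $\delta$ and a probability measure on its points. With probability at least $3/4$, an independent sample, of a size depending only on $\delta$, meets every set of measure at least $1/4$.

## 3 A Column Generation Procedure

The LP supports $S(X)$ are usually dependent. We will generate many of them in such a way that, for some $k$ of these supports, all partial transversals are independent. Lemma 2.2 (ii) then combines infeasible LP solutions into a feasible solution that is as good as the worst of them.

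For use in Section 4, we work relative to a given set of nodes.

**Definition 3.1.** A sequence of $r$-tuples is a *ladder over* $F\subseteq V$ if the union of $F$ with any rung is independent and the union of $F$ with any diagonal is dependent.

Let $\lambda\ge r$, and let $\Lambda=(F_\omega)_{\omega\in\Omega}$ be a nonempty finite family of subsets of $V$.

- A set or tuple $P$ *fits* $\Lambda$ if $P\cup F_\omega$ is independent for all $\omega\in\Omega$.
- The family $\Lambda$ is *$\lambda$-thin* if every sequence of $\lambda$ tuples in $V^r$ is a ladder over $F_\omega$ for fewer than $|\Omega|/r^2$ indices $\omega$.
- A set $W_0\subseteq V$ is a *$\lambda$-starting set* for $I\subseteq V$ if every tuple in $I^r$ fits some $\lambda$-thin family of subsets of $W_0$.

If $\mathcal H$ has no ladder of length $\lambda$, then the family consisting of $\emptyset$ is $\lambda$-thin. In this case, $\emptyset$ is a $\lambda$-starting set for every independent set.

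Two tuples $x,y\in V^j$ are *equivalent over* $W\subseteq V$ if, for all $J\subseteq W$ and $E\subseteq[j]$, the sets $J\cup\{x_h:h\in E\}$ and $J\cup\{y_h:h\in E\}$ are both dependent or both independent. There are at most $2^{2^{|W|+j}}$ classes. For $j=1$, we call them *node classes*.

**Procedure.** Given $W_0$ and $R$, perform rounds $i=1,\dots,R$. In round $i$, obtain $W_i$ from $W_{i-1}$ by adding

1. the entries of one representative of each class of $r$-tuples over $W_{i-1}$, and
2. the set $S(X)$ for every union $X$ of at most $k$ node classes over $W_{i-1}$.

Return an independent subset of $W_R$ of maximum value.

The size of $W_R$ and the number of sets $X$ are bounded by a computable function of $k$, $r$, $R$, and $|W_0|$. The running time is at most such a function times $N^{O(r)}$.

**Theorem 3.2.** *There is a computable number $R=R(k,r,\lambda,|W_0|)$ with the following property. If $|I|\le k$ and $W_0$ is a $\lambda$-starting set for $I$, then the procedure considers a set $X\supseteq I$ such that $\operatorname{val}(X)$ is at most the value of the returned set.*

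*Proof.* For $I=\emptyset$, take $X=\emptyset$. Otherwise, write $I=\{v_1,\dots,v_k\}$, allowing repetitions. Let $X_i$ be the union of the node classes of $v_1,\dots,v_k$ over $W_{i-1}$.

For each round $i$, we form a list $w_i(1),\dots,w_i(K)$ of $K:=rk^r+k$ nodes of $W_i$. It begins with the representatives of the tuples $(v_{a_1},\dots,v_{a_r})$, $a\in[k]^r$, in a fixed order. It ends with the elements of $S(X_i)$, padded with copies of $w_i(1)$.

Every position $p\in[K]$ receives a *label* $a\in[k]$ such that $w_i(p)$ is equivalent to $v_a$ over $W_{i-1}$. For the $h$th entry of the representative of $(v_{a_1},\dots,v_{a_r})$, we choose the label $a_h$.

A *pattern* is a tuple $p\in[K]^r$. Its *realizations* are the tuples $(w_{i_1}(p_1),\dots,w_{i_r}(p_r))$ with $i_1<\dots<i_r$. By the pigeonhole principle and Ramsey's theorem, a sufficiently large $R$ provides $\max\{k,2\lambda+r\}$ rounds with the following two properties:

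- The labels are the same in all these rounds.
- For every pattern $p$ and every $F\subseteq W_0$, the union of $F$ with a realization of $p$ in these rounds is either always dependent or always independent.

The number of colors used here depends only on $k$, $r$, and $|W_0|$. From now on, we use only these rounds. Let $\mathcal D(p)$ be the collection of those $F\subseteq W_0$ for which the union is dependent.

We claim that the realizations of every pattern are independent. Fix a pattern $p^*$ with labels $a_1,\dots,a_r$. Let $(F_\omega)_{\omega\in\Omega}$ be a $\lambda$-thin family of subsets of $W_0$ that $(v_{a_1},\dots,v_{a_r})$ fits. For a pattern $p$, let $\varphi(p)$ be the fraction of indices $\omega$ with $F_\omega\in\mathcal D(p)$. We make three observations.

(a) *If $p^0$ consists of the positions of the representative of $(v_{a_1},\dots,v_{a_r})$, then $\varphi(p^0)<1/r^2$.* The representatives are equivalent to this tuple over $W_0$, so they fit the family. Hence, the representatives from $\lambda$ rounds form a ladder over every $F_\omega\in\mathcal D(p^0)$.

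(b) *Replacing the last entry of a pattern by a position with the same label does not change $\varphi$.* The two nodes in round $i_r$ are equivalent over $W_{i_r-1}$. This set contains $W_0$ and the other $r-1$ nodes of the realization.

(c) *If $p'$ arises from $p$ by exchanging the entries $p_h$ and $p_{h+1}$, then $\varphi(p)<\varphi(p')+1/r^2$.* Realize $p_1,\dots,p_{h-1}$ in the first rounds and $p_{h+2},\dots,p_r$ in the last rounds. Between them, choose rounds $\alpha_1<\beta_1<\dots<\alpha_\lambda<\beta_\lambda$. Let $L(i)$ consist of these $r-2$ fixed nodes, of $w_{\beta_i}(p_h)$ in place $h$, and of $w_{\alpha_i}(p_{h+1})$ in place $h+1$. As a set, every rung is a realization of $p'$. Every diagonal is a realization of $p$, since $\beta_i<\alpha_j$ for $i<j$. Thus, $L$ is a ladder over every $F\in\mathcal D(p)\setminus\mathcal D(p')$, and thinness gives the inequality.

Now start from $p^0$. Replace its last entry by $p^*_r$ and move this entry to the front by $r-1$ exchanges. Repeat this with $p^*_{r-1},\dots,p^*_1$. We arrive at $p^*$, and (a)–(c) yield
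$$\varphi(p^*)<\frac{1+r(r-1)}{r^2}\le1 .$$
Therefore, the realizations of $p^*$ are independent, even together with some $F_\omega$. This proves the claim.

Any choice of at most $r$ nodes from the lists of distinct rounds extends to a realization of a pattern. Since circuits have size at most $r$, all partial transversals of the sets $S(X_i)$ from $k$ of our rounds are independent. They lie in $W_R$. By Lemma 2.2, one of them has value at least $\operatorname{val}(X_i)$ for some $i$. Since $I\subseteq X_i$, the assertion follows. □

*Proof of Theorem 1.2 (i).* Choose $\lambda$ such that no member of $\mathcal F$ has a ladder of length $\lambda$. Apply Theorem 3.2 with $W_0=\emptyset$ to an optimal independent set of size at most $k$. □

## 4 Classes of Finite Width

In this section, we fix $t\ge1$ and $\ell_0\ge r$ and assume that $\mathcal H$ does not have $t$ compatible ladders of length $\ell_0$. We show that every independent set of size at most $k$ has a small starting set, which can then be found by enumeration.

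### 4.1 Stages

Let $D:=(r+1)\,t$. By Erdős's theorem, we can fix $\ell$ such that every subset of $[\ell]^D$ of size at least $(\ell/r^2)^D$ contains a product of $D$ sets of size $\ell_0$.

To *overwrite* a coordinate of a sequence of tuples by a node means to place this node in that coordinate of every rung.

**Definition 4.1.** A *stage of depth* $d\le D$ consists of sequences $L_1,\dots,L_d$, each of $\ell$ tuples in $V^r$, a set $\Omega\subseteq[\ell]^d$ with $|\Omega|\ge(\ell/r^2)^d$, and a set $P_0\subseteq V$ with $|P_0|\le rd\ell^d$. For every $\omega\in\Omega$, we require the following:

(i) The set $F_\omega:=P_0\cup L_1(\omega_1)\cup\dots\cup L_d(\omega_d)$ is independent.

(ii) Each $L_s$ can be turned into a ladder by overwriting some of its coordinates, possibly none, by nodes of $P_0\cup L_1(\omega_1)\cup\dots\cup L_{s-1}(\omega_{s-1})$.

A set *fits* the stage if it fits $(F_\omega)_{\omega\in\Omega}$.

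The family of the stage of depth zero consists of the empty set, so every independent set fits it. The number of nodes involved in a stage is bounded independently of $k$.

**Lemma 4.2.** *There is no stage of depth $D$.*

*Proof.* Otherwise, $\Omega$ contains a product $\Omega_1\times\dots\times\Omega_D$ with $|\Omega_s|=\ell_0$. Fix $\omega$ in this product, and let $L'_s$ be the ladders given by (ii). The nodes used to overwrite $L_s$ come from $P_0$ and from the rungs $L_{s'}(\omega_{s'})$ for at most $r$ indices $s'<s$. Call these indices the *helpers* of $s$.

Greedily color $1,\dots,D$ with $r+1$ colors such that every index differs in color from its helpers. Some color class $T$ has at least $t$ elements. For $s\in T$, restrict $L'_s$ to the rungs in $\Omega_s$. This gives ladders of length $\ell_0$.

Choose any $\omega'_s\in\Omega_s$ for $s\in T$, and set $\omega'_s:=\omega_s$ for $s\notin T$. Then $\omega'\in\Omega$. No helper of an index in $T$ lies in $T$, so all rungs $L'_s(\omega'_s)$, $s\in T$, are contained in the independent set $F_{\omega'}$. Hence, the ladders are compatible, a contradiction. □

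**Lemma 4.3.** *There is a computable $\lambda=\lambda(k)$ with the following property. For every stage of depth $d<D$ and every $P\subseteq V$ with $|P|\le k$, the family $(F_\omega\cup P)_{\omega\in\Omega}$ is $\lambda$-thin or $P$ fits a stage of depth $d+1$.*

*Proof.* Suppose that a sequence of length $\lambda$ is a ladder over $F_\omega\cup P$ for all $\omega$ in a set $\Omega'\subseteq\Omega$ with $|\Omega'|\ge|\Omega|/r^2$.

For every diagonal and every $\omega\in\Omega'$, choose a circuit $C$ in the union of the diagonal and $F_\omega\cup P$. Record the set $C\cap(F_\omega\cup P)$. For every other node of $C$, record one coordinate of the diagonal in which it occurs.

We color the index set of each diagonal by its records for all $\omega\in\Omega'$. The number of colors is bounded in terms of $k$. Hence, if $\lambda$ is large enough, Ramsey's theorem gives a subsequence $L_{d+1}$ of length $\ell$ on which the records depend only on $\omega$.

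Add to $P_0$ all recorded nodes that lie in $P$. There are at most $r\ell^d$ of them. Replace $\Omega$ by $\Omega'\times[\ell]$. The size conditions for depth $d+1$ then hold. All sets $F_\omega\cup P\cup L_{d+1}(i)$ with $\omega\in\Omega'$ are independent. This gives (i) and shows that $P$ fits.

It remains to verify (ii) for $L_{d+1}$. For given $\omega\in\Omega'$, the numbers of recorded nodes and recorded coordinates add up to at most $r$. We can therefore write the recorded nodes into distinct unrecorded coordinates. Afterwards, every diagonal contains a circuit, and the $i$th rung is contained in the independent set $F_\omega\cup P\cup L_{d+1}(i)$. □

### 4.2 Small Starting Sets

From now on, $\lambda$ is the number from Lemma 4.3.

**Lemma 4.4.** *There is a constant $\gamma<1$ such that every independent set $I$ with $|I|\le k$ has a $\lambda$-starting set of size $O(k^\gamma)$.*

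*Proof.* We show the following by downward induction on $d<D$: there is $\gamma_d<1$ such that every set $I$ of size $1\le z\le k$ that fits a stage of depth $d$ has a $\lambda$-starting set of size $O(z^{\gamma_d})$. The case $d=0$ is the assertion.

For $d=D-1$, the family of the stage is $\lambda$-thin by Lemmas 4.2 and 4.3 with $P=\emptyset$. Thus, we can take $\gamma_{D-1}=0$.

For $d<D-1$, let $\sigma:=r/(r+1-\gamma_{d+1})<1$. Split $I$ into $O(z^{1-\sigma})$ parts of size $O(z^\sigma)$, and let $P$ range over the unions of at most $r$ parts.

Suppose first that $(F_\omega\cup P)_{\omega\in\Omega}$ is $\lambda$-thin for some $P$. Then $I$ fits this family, which involves $O(z^\sigma)$ nodes.

Otherwise, every $P$ fits a stage of depth $d+1$ and has a starting set by induction. Every tuple in $I^r$ lies in some $P$. Hence, the union of these starting sets is a starting set for $I$. Its size is
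$$O\big(z^{\,r(1-\sigma)+\sigma\gamma_{d+1}}\big)=O(z^\sigma).$$
In both cases, $\gamma_d:=\sigma$ works. □

**Lemma 4.5.** *If $\mathcal H$ has VC-dimension at most $\delta$, then every independent set $I$ with $|I|\le k$ has a $\lambda$-starting set whose size is bounded in terms of $r$, $t$, $\ell_0$, and $\delta$.*

*Proof.* In this proof, "bounded" refers to these four parameters. We may assume that $\delta\ge1$ and $I\ne\emptyset$.

Consider the relation "$x$ fits $\Lambda$" between node tuples $x$ of bounded length and families $\Lambda$ with boundedly many members and nodes. Such a family is described by a node tuple $y$ and one of boundedly many incidence structures. The relation is determined by this structure and by which of the boundedly many $r$-tuples formed from entries of $x$ and $y$ are dependent.

Fix $z$ values of one argument and vary the other. By the Sauer–Shelah lemma, each of these $r$-tuples produces at most $(z+1)^\delta$ outcomes. The total number of traces is therefore polynomial in $z$. Thus, both set systems defined by the relation, and their complements, have bounded VC-dimension.

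We claim that, for every probability distribution $\mu$ on $I^r$, there is a $\lambda$-thin family of bounded size that a $\mu$-random tuple fits with probability at least $1/4$.

Define bounded numbers $p_D:=1$ and $p_d:=1+s_d\,p_{d+1}$ for $d<D$. Here, $s_d$ is the sample size in the $\varepsilon$-net theorem for the following set system. Its points are the sequences of $p_{d+1}$ tuples from $I^r$. Each stage of depth $d+1$ contributes the set of sequences whose union does not fit it.

Let $d$ be the largest depth of a stage $\Sigma$ that the union of $p_d$ independent samples from $\mu$ fits with probability at least $1/2$. Depth zero qualifies, and $d<D$ by Lemma 4.2.

Let $P$ be the union of the first $p_d-1$ samples, and let $e$ be the last sample. By the maximality of $d$ and the $\varepsilon$-net theorem, $P$ fits no stage of depth $d+1$ with probability at least $3/4$. Hence, with probability at least $1/4$, this event occurs and $P\cup e$ fits $\Sigma$.

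Fix $P$ such that the conditional probability over $e$ is at least $1/4$. By Lemma 4.3, the family $(F_\omega\cup P)_{\omega\in\Omega}$ obtained from $\Sigma$ is $\lambda$-thin. This proves the claim.

By the minimax theorem, there is a distribution on $\lambda$-thin families of bounded size such that every tuple in $I^r$ fits with probability at least $1/4$. Apply the $\varepsilon$-net theorem once more, now with the families as points. We obtain boundedly many families such that every tuple in $I^r$ fits one of them. Their nodes form the required starting set. □

*Proof of Theorem 1.2 (ii).* Since $\mathcal F$ has finite width, the same $t$ and $\ell_0$ can be used for all of its members. Run the procedure for every $W_0\subseteq V$ of at most the size given by Lemma 4.4 or Lemma 4.5, respectively. Every run returns an independent set. By Theorem 3.2, one of them has value OPT. □

## 5 Complexity

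We now show that every ladder can be turned into a discrete choice among its rungs by a constant number of equations.

### 5.1 Selecting a Rung

**Lemma 5.1.** *Let $\mu_1,\dots,\mu_r$ be finitely supported probability measures on $\mathbb R$ with equal moments up to degree $2r-2$. Then they are all equal, or there are $z_1<\dots<z_r$ with $z_h\in\operatorname{supp}(\mu_h)$.*

*Proof.* Suppose that one measure has fewer than $r$ atoms. Let $\pi$ be the monic polynomial with exactly these atoms as simple zeros. Then $\int\pi^2\,d\mu_h=0$ for all $h$, so all measures are supported on these points. The moments determine the masses, and the measures are equal.

Otherwise, the measures have a common monic orthogonal polynomial $\pi$ of degree $r-1$. That is, $\int\pi g\,d\mu_h=0$ whenever $\deg g\le r-2$. It has $r-1$ distinct real zeros [19], which divide $\mathbb R$ into $r$ open intervals.

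Let $J$ be one of these intervals. Obtain $g$ by dividing $\pi$ by the linear factors that belong to the finite endpoints of $J$. The polynomial $\pi g$ has constant sign outside $J$, apart from vanishing at the zeros of $\pi$. Its integral is zero, and $\mu_h$ has at least $r$ atoms. Hence, $\mu_h(J)>0$ for every $h$. Choose $z_h$ in the $h$th interval. □

We call compatible ladders $L_1,\dots,L_t$ *regular* if equalities between their entries, and the dependence of sets of entries, are unchanged when the rung indices involved are replaced in an order-preserving way within each ladder.

By the product version of Ramsey's theorem, sufficiently long compatible ladders contain regular ones of any prescribed length. Indeed, color each choice of $r$ rungs per ladder by the equalities and circuits among their entries. Pass to homogeneous subsequences, and discard their last $r$ rungs, which serve to complete smaller choices.

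**Lemma 5.2.** *Let $V$ be the node set of $t$ regular compatible ladders of length $\ell+r$, where $\ell\ge1$. One can construct in polynomial time $O(r^2t)$ linear equations whose nonnegative solutions with independent support correspond bijectively to the vectors $z\in[\ell]^t$. Moreover, there are variables $\xi_{s,i}$, $s\in[t]$, $i\in[\ell]$, that equal $1$ in such a solution if $z_s=i$, and $0$ otherwise.*

*Proof.* Call a coordinate $h$ of $L_s$ *constant* if it has the same entry in all rungs, and *moving* otherwise. Every ladder has a moving coordinate, since otherwise its rungs and diagonals would coincide.

An entry $L_s(i)_h$ of a moving coordinate occurs in no other rung of any ladder. Indeed, such an equality would by regularity hold for two different values of $i$, and then the coordinate would be constant.

Greedily choose a componentwise maximal vector $j\ge(1,\dots,1)$ such that the union of the first $j_s$ rungs of all $L_s$ is independent. Any $r$ rungs of a ladder contain a diagonal, so $j_s<r$. By regularity, any choice of $j_s$ rungs from each $L_s$ is independent, and it becomes dependent if one more rung is added.

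Among the last $r$ rungs of $L_s$, select $j_s-1$. Fix to $1$ the variables of these rungs and of all constant coordinates. Fix the remaining variables of the last $r$ rungs to $0$.

For every moving coordinate $h$ of $L_s$, let $\mu_{s,h}$ be the measure on $[\ell]$ that gives mass $x_{L_s(i)_h}$ to $i$. For each $s$, require that these measures have total mass $1$ and equal moments up to degree $2r-2$. Altogether, we have $O(r^2t)$ linear equations.

Consider a nonnegative solution with independent support. Apply Lemma 5.1 to the measures of $L_s$, using any one of them for each constant coordinate. The second alternative would place a diagonal in the support. Hence, the measures are equal, and each of their atoms contributes a complete rung to the support. By the maximality of $j$, there is exactly one atom $z_s$ for each $s$.

Conversely, every $z\in[\ell]^t$ gives a 0/1 solution whose support consists of $j_s$ rungs of each $L_s$. This support is independent. Finally, let $\xi_{s,i}:=x_{L_s(i)_h}$ for a fixed moving coordinate $h$ of $L_s$. □

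### 5.2 Classes of Infinite Width

*Proof of Theorem 1.2 (iii).* We first show that suitable members of $\mathcal F$ can be constructed efficiently.

For regular ladders, the equalities and circuits among any $r$ of the ladders are described by a table whose size depends only on $r$. Apply Ramsey's theorem to the indices of the ladders. For every $q$, we obtain $q$ regular compatible ladders of length $q$ for which all $r$-subsets have the same table.

One table occurs for infinitely many $q$, and we fix it. For any given $t$ and $\ell$, it describes a hypergraph on $t$ regular compatible ladders of length $\ell+r$. This hypergraph can be written down in time polynomial in $t\ell$. It belongs to $\mathcal F$, since $\mathcal F$ is hereditary.

By Lemma 5.2, we can thus select $z\in[\ell]^t$ with $O(t)$ rows. Every condition $\sum_s g_s(z_s)=\beta$ becomes one further equation $\sum_{s,i}g_s(i)\,\xi_{s,i}=\beta$.

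For W[1]-hardness, we reduce from Multicolored Clique with $q$ colors. Use one ladder to select a vertex of each color and one ladder to select an edge for each pair of colors. Short lists of vertices or edges are padded by repetition. Two equations for each pair state that the selected edge joins the selected vertices. This gives $m=O(q^2)$.

For the bound under ETH, we follow the idea of [17]. By the sparsification lemma [12] and the standard reduction, there is $\delta>0$ such that Subset Sum with $\nu$ items cannot be solved in time $2^{\delta\nu}$ times a polynomial.

Split the items into $t$ groups. Let each ladder select one of at most $\ell=2^{\lceil\nu/t\rceil}$ subset sums of its group, and add one equation for the target. We obtain $m=\Theta(t)$, and $N$ is at most $\ell^{O(r)}$ times a polynomial in the input size. For a sufficiently large constant $t$, an algorithm with running time $f(m)\,N^{o(m)}$ would contradict the choice of $\delta$. □

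Corollary 1.3 follows, since a class that is closed under disjoint unions has width $0$ or $\infty$.

## 6 The Size of Branching Trees

A *certificate* for an instance is a family of sets $X\subseteq V$ with $\operatorname{val}(X)\le\mathrm{OPT}$ such that every independent set is contained in one of them.

Consider a completed branch-and-bound tree that uses the branching rules of [9] and no cutting planes. For each leaf, take the set of variables that are not fixed to zero. These sets form a certificate.

Conversely, a certificate with $s$ sets partitions the bases into at most $s$ groups. Independent set branching [9, Section 6.2] along this partition gives a completed tree with at most $2s-1$ nodes. Certificates therefore measure the best possible tree size.

**Theorem 6.1.** *Let $\mathcal F$ be a hereditary class of rank at most $r$.*

*(i) If $\mathcal F$ has width zero, then every instance of CCLP($\mathcal F$) has a certificate with at most $f(m)$ sets.*

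*(ii) If $\mathcal F$ has width at least $t\ge1$, then for every $\ell$ there is an instance with $O(t)$ rows and $O(t\ell)$ variables for which every certificate has at least $\ell^t$ sets.*

*Proof.* For (i), run the procedure with $W_0=\emptyset$. Let $\mathcal X$ consist of the sets $X$ that it considers and that satisfy $\operatorname{val}(X)\le\mathrm{OPT}$. By Theorem 3.2, every independent set of size at most $k$ lies in a member of $\mathcal X$.

Call two nodes *alike* if they belong to the same members of $\mathcal X$. For an independent set $B$, let $\hat B\supseteq B$ be the set of nodes that are alike to some node of $B$. There are at most $2^{2^{|\mathcal X|}}$ such sets.

Replace each node of $S(\hat B)$ by an alike node of $B$. The result is an independent set of size at most $k$, so it lies in some $X\in\mathcal X$. Then $S(\hat B)\subseteq X$ as well, and $\operatorname{val}(\hat B)\le\mathrm{OPT}$. Hence, the sets $\hat B$ form a certificate.

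For (ii), start from the system of Lemma 5.2. For each $s$, add nonnegative variables $\theta_s$ and $y_{s,u}$, $u\in\{1,\frac32,2,\dots,\ell\}$, as isolated nodes. Maximize $\sum_s\theta_s$ subject to the additional equations
$$\sum_u y_{s,u}=1,\qquad \sum_u u\,y_{s,u}=\sum_i i\,\xi_{s,i},\qquad \theta_s+\sum_u u^2\,y_{s,u}=\sum_i i^2\,\xi_{s,i}.$$
In a feasible solution of (CCLP), the last two right hand sides are $z_s$ and $z_s^2$. Jensen's inequality gives $\theta_s=0$, and so $\mathrm{OPT}=0$.

For $z\in[\ell]^t$, let $I_z$ consist of the support of the corresponding solution in Lemma 5.2 and of all added nodes. This set is independent.

For $z\ne z'$, average the two solutions of Lemma 5.2. Set $y_{s,u}=1$ for $u=(z_s+z'_s)/2$, and set $\theta_s=(z_s-z'_s)^2/4$. All equations hold, so $\operatorname{val}(I_z\cup I_{z'})>0$. Thus, no set of a certificate contains two of the sets $I_z$. □

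## 7 Conflict Graphs

We now let $r=2$ and assume that all circuits are edges. This is the case of overlapping SOS1 constraints.

The *half graph* of order $\ell$ has nodes $u_1,\dots,u_\ell,w_1,\dots,w_\ell$ and edges $u_iw_j$ for $i<j$. The *crown* has the same nodes and edges $u_iw_j$ for $i\ne j$.

**Proposition 7.1.** *A hereditary class of graphs has infinite width if and only if it contains all disjoint unions of cliques, all disjoint unions of half graphs, or all disjoint unions of crowns.*

*Proof.* Each of the three types of graphs contains a ladder whose length is its order, and ladders in different components are compatible. This proves one direction.

Conversely, take the regular ladders with a common table from Section 5.2. Write the rungs of one of them as $(u_i,w_i)$. Both coordinates are moving, since $u_1w_2$ is an edge while $u_1w_1$ and $u_2w_2$ are not. Hence, different rungs are disjoint. By compatibility, there are no edges between different ladders.

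If the $u_i$ or the $w_i$ are pairwise adjacent, we obtain disjoint unions of cliques. This includes the case $u_i=w_i$. Otherwise, both sides are independent. We then obtain crowns or half graphs, according to whether $u_2w_1$ is an edge. □

A hereditary graph class has unbounded VC-dimension only if it contains all bipartite graphs, all split graphs, or all co-bipartite graphs [4]. In the first case, its width is infinite. Under ETH, Theorem 1.2 therefore decides fixed-parameter tractability for every hereditary class that excludes some split graph and some co-bipartite graph.

For instance, fix $t$, and consider the triangle-free graphs that do not contain the disjoint union of $t$ four-node paths as an induced subgraph. For this class, (CCLP) is fixed-parameter tractable. It is also $\mathcal{NP}$-hard, because the class contains all matchings.

For width zero, Ramsey's theorem can be avoided.

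**Proposition 7.2.** *If the conflict graph has no ladder of length $\ell$, then (CCLP) can be solved in time $(m+1)^{O(m\ell)}N^{O(1)}$.*

*Proof.* Let $\Gamma(w)$ denote the neighborhood of $w$. We build a search tree whose subproblems are tuples $(Z_1,\dots,Z_k)$ of subsets of $V$. The root is $(V,\dots,V)$.

In a subproblem, choose for each $a,a'\in[k]$ a pair of equal or nonadjacent nodes in $Z_a\times Z_{a'}$. If this is impossible, close the subproblem. Otherwise, let $W$ be the set of chosen nodes. Call $u\in Z_a$ *generic in* $Z_a$ if $Z_a\subseteq\Gamma(w)$ for every neighbor $w\in W$ of $u$.

For $i=1,\dots,k$, let $X$ be the set of nodes that are currently generic in some $Z_a$, and add $S_i:=S(X)$ to $W$. Then evaluate all partial transversals of $S_1,\dots,S_k$. Finally, for every $a$ and every $w\in W$ with $Z_a\not\subseteq\Gamma(w)$, create a child by replacing $Z_a$ with $Z_a\cap\Gamma(w)$.

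We first show that the partial transversals are independent. Suppose that $u\in S_i$ and $u'\in S_j$, $i<j$, are adjacent, where $u$ was generic in $Z_a$ and $u'$ was generic in $Z_{a'}$. Let $(y,y')$ be the pair chosen for $(a,a')$. Since $u'$ was generic, $u$ is adjacent to $y'$. Since $u$ was generic, $y'$ is adjacent to $y$. This is a contradiction.

Next, let $\{v_1,\dots,v_k\}$ be an optimal independent set, and consider a subproblem with $v_a\in Z_a$ for all $a$. It is not closed. If every $v_a$ stays generic in $Z_a$, then Lemma 2.2 shows that some partial transversal is optimal. Otherwise, the condition $v_a\in Z_a$ for all $a$ is preserved in a child.

It remains to bound the tree. Suppose that $Z_a$ is reduced successively by $w_1,w_2,\dots$, and let $u_i$ be a node that is removed in the $i$th reduction. The pairs $(w_i,u_i)$ form a ladder. Hence, the tree has depth less than $k\ell$. Each subproblem has at most $3k^3$ children and at most $(k+1)^k$ partial transversals. □

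The following example shows that the geometry of the LP is essential for these results.

**Example 7.3.** Consider the point-line incidence graph of a projective plane of order $q$. It has no 4-cycle, so Proposition 7.2 applies with $\ell=4$. By Theorem 6.1, there are branching trees whose size is independent of $q$.

The graph is $(q+1)$-regular with second eigenvalue $\sqrt q$. By the expander mixing lemma, if an independent set contains a fraction $\alpha$ of the points and a fraction $\beta$ of the lines, then $\alpha\beta\le q/(q+1)^2<1/q$.

For fixed $j$, a random choice of $j$ points and $j$ lines is independent with probability $1-o(1)$. It lies in a given basis with probability less than $q^{-j}$. Thus, for fixed $m\ge2$, covering all independent $m$-sets requires $n^{\Omega(m)}$ bases.

## 8 Conclusion

In this article, we classified the hereditary classes of conflict hypergraphs of bounded rank according to the influence of the number of rows. Under ETH, the exponent of support enumeration is optimal up to a constant factor exactly if the class has infinite width. Without cutting planes, branching trees of size independent of the number of variables exist exactly if the width is zero. The algorithms rest on the colorful Carathéodory theorem, which combines several LP solutions that violate the cardinality constraints into one that satisfies them.

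Three questions remain open. For classes of finite positive width and unbounded VC-dimension, we proved a sublinear exponent but not fixed-parameter tractability. Our results do not cover classes of unbounded rank. Finally, apart from Proposition 7.2, the functions $f$ come from Ramsey's theorem and are far too large for computations, so better bounds are needed before the method can be implemented for hypergraphs.
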